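# A SHORT PROOF OF THE BAHADUR REPRESENTATION FOR MULTIVARIATE HODGES–LEHMANN ESTIMATES

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Chaudhuri's (1992) Bahadur representation for the spatial median of the $m$-wise averages of i.i.d. observations in $R^d$, where $m\ge1$ and $d\ge2$ are fixed. We assume that the observations have a density and that the density of an $m$-wise average is bounded near its median. The remainder is almost surely $O(\log n/n)$ for $d\ge3$ and $O((\log n)^2/n)$ for $d=2$, which contains the original theorem. The proof requires no grid in the parameter space and no preliminary consistency result.

*Key words and phrases.* Spatial median, Hodges–Lehmann estimate, U-statistics, Bahadur representation, convexity.

## 1. Introduction.

The spatial median of Gini and Galvani (1929) and Haldane (1948) is the point whose total Euclidean distance from the data is least. When computed from all averages of $m$ observations, it gives a multivariate version of the estimate of Hodges and Lehmann (1963). Chaudhuri (1992, Theorem 3.2) proved that, if these averages have a locally bounded density, the estimate is a U-statistic up to a small remainder. Almost surely, this remainder is $O(\log n/n)$ in dimensions $d\ge3$, and it is $o([\log n/n]^\omega)$ for every $0<\omega<1$ in dimension $d=2$.

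Chaudhuri's proof first confines the estimate to a ball. It then obtains a rate of convergence from exponential bounds on a grid of order $n^{4d}$ points, and it returns to the grid to linearize the estimating equation. For extensions of the result, see Chaudhuri (1996), Zhou and Serfling (2008) and Chakraborty and Chaudhuri (2014). Niemiro (1992) treated general convex criteria, and Bose (1998) carried that method over to criteria of U-statistic type, including the present one under inverse moment conditions. This is the shortest earlier route to the theorem known to us. It still applies exponential bounds on a growing finite set of parameter values, interpolates between them by convexity, and needs a separate expansion of the population gradient. For $m=1$, finer results on the remainder are due to Koltchinskii (1994) and Arcones (1998).

Shorter arguments are available for representations that hold only in probability. Hjort and Pollard (1993) emphasized that convexity makes a separate proof of consistency unnecessary. Pointwise Taylor bounds for the norm and its gradient have been used for spatial medians by Bai, Chen, Miao and Rao (1990), Möttönen, Nordhausen and Oja (2010) and Romon (2022). We borrow both ideas, together with Hoeffding's (1963) method for bounding the tails of a U-statistic.

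What we add is a damping of the Hessian of the norm. Its singular factor $1/|x|$ is replaced by $1/(|x|+\varepsilon)$, where $\varepsilon$ is of the order of the estimation error. Every kernel in the proof is then bounded, and one integral controls the Taylor error, the bias and the variance. The probabilistic work reduces to an elementary exponential bound for $d^2+d+1$ real U-statistics, none of which involves the parameter. The same argument covers $d=2$ and $d\ge3$.

## 2. Notation and definitions.

Fix integers $d\ge2$ and $m\ge1$, and let $X_1,X_2,\dots$ be i.i.d. random vectors in $R^d$. We write $|\cdot|$ for the Euclidean norm of a vector and for the operator norm of a matrix. Let $A_n^{(m)}$ be the family of $m$-element subsets of $\{1,\dots,n\}$. Put $\bar X_\alpha=m^{-1}\sum_{i\in\alpha}X_i$ and $Y=m^{-1}(X_1+\dots+X_m)$. For a scalar, vector or matrix valued function $g$ on $R^d$, write

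$$E_ng=\binom nm^{-1}\sum_{\alpha\in A_n^{(m)}}g(\bar X_\alpha),\qquad Eg=E\{g(Y)\}.$$

The $m$th order Hodges–Lehmann estimate $\hat\theta_n$ is any minimizer of

$$F_n(\theta)=\binom nm^{-1}\sum_{\alpha\in A_n^{(m)}}|\bar X_\alpha-\theta|.$$

It estimates the median of $Y$, which minimizes $E\{|Y-\theta|-|Y|\}$. *We translate the observations so that this median is $0$.*

Let $U(x)=x/|x|$ for $x\ne0$, with $U(0)=0$, and let $Q(x)=I_d-U(x)U(x)^T$ be the orthogonal projection onto $x^\perp$. The Hessian of the norm at $x\neq0$ is $Q(x)/|x|$. Finally, put

$$D_1=E\{Q(Y)/|Y|\},\qquad D_2=E\{V(X_1)V(X_1)^T\},$$

where $V(x)=E\{U(x+X_2+\dots+X_m)\}$, so that $V=U$ when $m=1$.

## 3. Main results.

ASSUMPTION 3.1. The i.i.d. vectors $X_i$ have a Lebesgue density on $R^d$, $d\ge2$, and the density of $Y$ is bounded on some ball $\{|x|\le a\}$, $a>0$, about its median $0$.

Chaudhuri (1992) requires boundedness on every bounded set, so his assumption implies this one.

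THEOREM 3.2. *Under Assumption 3.1, the matrix $D_1$ is finite and positive definite, and*

$$\hat\theta_n=\binom nm^{-1}D_1^{-1}\sum_{\alpha\in A_n^{(m)}}U(\bar X_\alpha)+R_n,$$

*where almost surely $R_n=O(\log n/n)$ if $d\ge3$ and $R_n=O((\log n)^2/n)$ if $d=2$. In particular, for $d=2$, almost surely $R_n=o([\log n/n]^\omega)$ for every $0<\omega<1$.*

Chaudhuri's limit theorem follows in the usual way.

COROLLARY 3.3. *Under Assumption 3.1, $D_2$ is positive definite and $\sqrt n\,\hat\theta_n$ converges in distribution to $N(0,m^2D_1^{-1}D_2D_1^{-1})$.*

## 4. Remarks and discussion.

REMARK 1. If $U(x-\theta)$ is expanded with the exact Hessian, the error is of order $|\theta|^2/|x|^2$. This bound need not be integrable in the plane, and the Hessian itself is unbounded. Continuing from there would call for almost sure rates for U-statistics with unbounded kernels, with separate treatments of $d=2$ and $d\ge3$. After damping, the linear term is at most $w(x)=\varepsilon/(|x|+\varepsilon)\le1$ and the error is at most $16w(x)^2$, for all $|\theta|\le\varepsilon$ at once. Uniformity in $\theta$ thus holds before any averaging, which is why no grid is needed.

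REMARK 2. The function $\theta\mapsto E\{U(Y-\theta)\}$ is never differentiated or expanded. Nor do we need to know that $\hat\theta_n$ nearly solves the estimating equation, for which Chaudhuri appeals to Kemperman (1987). We only compare $F_n(\hat\theta_n)$ with the value of $F_n$ at one other point. The difference between the two rates in Theorem 3.2 comes entirely from the integral $\int_0^a r^{d-2}(r+\varepsilon)^{-1}dr$. As $\varepsilon\to0$, it stays bounded for $d\ge3$ and grows like $\log(1/\varepsilon)$ for $d=2$.

REMARK 3. Under the same assumption, a standard blocking argument replaces one factor $\log n$ in each rate by $\log\log n$. This refinement is not needed for Theorem 3.2, and we record it separately as Proposition 5.3.

## 5. Proofs of the results in Sections 3 and 4.

The first lemma is the damped Taylor bound.

LEMMA 5.1. *Let $\varepsilon>0$ and $w(x)=\varepsilon/(|x|+\varepsilon)$. If $x\ne0$ and $|\theta|\le\varepsilon$, then*

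$$\left|U(x-\theta)-U(x)+w(x)Q(x)\,\theta/\varepsilon\right|\le16\,w(x)^2.$$

PROOF. Write $w=w(x)$ and $Q=Q(x)$. If $\theta=x$, the left side is $1$ and $w\ge1/2$. Otherwise, write $x=ru$ and $x-\theta=sv$ with $r,s>0$ and $u,v$ unit vectors. Then $|r-s|\le\varepsilon$, so $r(u-v)=\theta+(s-r)v$ has norm at most $2\varepsilon$. Adding the inequality $\varepsilon|u-v|\le2\varepsilon$ gives $|u-v|\le4w$.

Since $Qu=0$, we have $Q\theta=-sQv$ and $|Qv|\le|u-v|$. Also, $v=Qv+(u^Tv)u$ and $u^Tv=1-|u-v|^2/2$. The vector to be bounded is therefore

$$v-u-\frac{s}{r+\varepsilon}\,Qv=\frac{r-s+\varepsilon}{r+\varepsilon}\,Qv-\frac{|u-v|^2}{2}\,u,$$

and its norm is at most $2w\cdot4w+8w^2$. □

The second lemma is a form of Bernstein's inequality for U-statistics. The argument is Hoeffding's (1963), and we include it for completeness.

LEMMA 5.2. *Let $k=\lfloor n/m\rfloor$ and $\delta_n=(8\log n/k)^{1/2}$. Suppose that nonrandom real Borel functions $g_n$ and numbers $\sigma_n$ satisfy $|g_n|\le1$, $Eg_n^2\le\sigma_n^2$ and $\sigma_n\ge\delta_n$ for all large $n$. Then, almost surely, $|E_ng_n-Eg_n|\le\sigma_n\delta_n$ for all large $n$.*

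PROOF. Let $h=\pm(g_n-Eg_n)$ and $t=\delta_n/(2\sigma_n)$, so that $|th|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $Ee^{th}\le1+t^2\sigma_n^2\le\exp(\delta_n^2/4)$.

Given a permutation of $\{1,\dots,n\}$, cut its first $km$ entries into $k$ consecutive blocks $\alpha$ of size $m$, and add the $k$ independent variables $h(\bar X_\alpha)$. The average of these sums over all permutations is $kE_nh$. Jensen's inequality thus gives $E\exp(tkE_nh)\le\exp(k\delta_n^2/4)$, and so

$$\Pr(E_nh>\sigma_n\delta_n)\le e^{-k\delta_n^2/2}\,E\exp(tkE_nh)\le e^{-k\delta_n^2/4}.\tag{1}$$

The right side is $n^{-2}$, so the Borel–Cantelli lemma applies. □

PROOF OF THEOREM 3.2. The function $1/|x|$ is integrable near $0$ when $d\ge2$, so $D_1$ is finite. For a unit vector $e$, we have $e^TQ(x)e>0$ unless $x$ lies on the line spanned by $e$. That line is a null set, so the least eigenvalue $\lambda$ of $D_1$ is positive. By dominated convergence, $E\{|Y-\theta|-|Y|\}$ has gradient $-EU$ at its minimizer $0$. Hence $EU=0$.

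*Step 1: the scales.* Put $T_n=D_1^{-1}E_nU$, so that $R_n=\hat\theta_n-T_n$, and put $\varepsilon_n=(1+\sqrt d/\lambda)\delta_n$. Apply Lemma 5.2 to the coordinates of $U$, with $\sigma_n=1$. Almost surely, for all large $n$, we get $|E_nU|\le\sqrt d\,\delta_n$ and hence

$$|T_n|+\delta_n\le\varepsilon_n.\tag{2}$$

Define

$$\eta_n=\varepsilon_n^2+E\left\{\frac{\varepsilon_n^2}{|Y|(|Y|+\varepsilon_n)}\right\}.$$

Using polar coordinates on $\{|x|\le a\}$, we obtain, for a constant $C$,

$$\eta_n\le C\varepsilon_n^2\left(1+\int_0^a\frac{r^{d-2}}{r+\varepsilon_n}\,dr\right)=\begin{cases}O(\delta_n^2),&d\ge3,\\ O(\delta_n^2\log(1/\delta_n)),&d=2.\end{cases}\tag{3}$$

Since $\delta_n^2$ is of order $\log n/n$, it suffices to prove that $R_n=O(\eta_n)$ almost surely.

*Step 2: linearization.* Let $w_n(x)=\varepsilon_n/(|x|+\varepsilon_n)$. For $x\ne0$,

$$w_n(x)^2\le\frac{\varepsilon_n^2}{|x|(|x|+\varepsilon_n)}=\frac{\varepsilon_n}{|x|}-w_n(x).$$

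It follows that $Ew_n^2\le\eta_n$ and $|E(w_nQ)-\varepsilon_nD_1|\le\eta_n$.

The function $w_n^2$ and the entries of $w_nQ$ are all bounded in absolute value by $w_n\le1$. Lemma 5.2 therefore applies to each of them with $\sigma_n=\eta_n^{1/2}\ge\delta_n$, and then $\sigma_n\delta_n\le\eta_n$. So, almost surely, for all large $n$,

$$E_nw_n^2\le2\eta_n,\qquad|E_n(w_nQ)-\varepsilon_nD_1|\le(d+1)\eta_n.$$

Let $S_n(\theta)$ be the average of $U(\bar X_\alpha-\theta)$ over $\alpha\in A_n^{(m)}$, so that $S_n(0)=D_1T_n$. Almost surely no $\bar X_\alpha$ equals $0$. Averaging Lemma 5.1 over the points $x=\bar X_\alpha$ and using the last two bounds, we get

$$|S_n(\theta)+D_1(\theta-T_n)|\le(d+33)\eta_n\quad\text{for all }|\theta|\le\varepsilon_n.\tag{4}$$

*Step 3: convexity.* Put $\rho_n=(d+34)\eta_n/\lambda$, which is $o(\delta_n)$ by (3). Take $n$ so large that (2) and (4) hold and $\rho_n\le\delta_n$. Suppose that $|R_n|>\rho_n$, and let $e=R_n/|R_n|$ and $\theta=T_n+\rho_ne$. Then $|\theta|\le\varepsilon_n$ by (2), so (4) gives

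$$e^TS_n(\theta)\le-\lambda\rho_n+(d+33)\eta_n<0.$$

For every $x$, including $x=\theta$,

$$|x-\hat\theta_n|\ge(x-\hat\theta_n)^TU(x-\theta)=|x-\theta|-(\hat\theta_n-\theta)^TU(x-\theta).$$

Average this over $x=\bar X_\alpha$ and use $\hat\theta_n-\theta=(|R_n|-\rho_n)e$. The result is

$$F_n(\hat\theta_n)\ge F_n(\theta)-(|R_n|-\rho_n)\,e^TS_n(\theta)>F_n(\theta),$$

which contradicts the definition of $\hat\theta_n$. Hence, almost surely, $|R_n|\le\rho_n$ for all large $n$. □

PROOF OF COROLLARY 3.3. The kernel $U(Y)$ is bounded and centered, and its conditional mean given $X_1$ is $V(X_1)$. By the central limit theorem for U-statistics [Serfling (1980), Chapter 5], $\sqrt n\,E_nU$ converges in distribution to $N(0,m^2D_2)$. Theorem 3.2 then gives the stated limit.

For a unit vector $e$ and a point $x$ off the line spanned by $e$, the function $t\mapsto e^TU(x+te)$ is strictly increasing. The same is true of $t\mapsto e^TV(x+te)$, because $x+X_2+\dots+X_m$ almost surely avoids that line. By Fubini's theorem, $e^TV$ vanishes only on a null set. Hence $e^TD_2e>0$. □

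PROPOSITION 5.3. *Under Assumption 3.1, almost surely $R_n=O(\log\log n/n)$ if $d\ge3$ and $R_n=O(\log n\,\log\log n/n)$ if $d=2$.*

PROOF. For large $j$ and $N=2^j\le n<2N$, redefine $\delta_n=(8\log j/\lfloor N/m\rfloor)^{1/2}$. The kernels $g_n$ and the numbers $\sigma_n$ used in the proof of Theorem 3.2 depend on $n$ only through $\delta_n$, so they are now constant on each such block.

For a fixed bounded $h$, the sequence $E_nh$, $n\ge m$, is a reverse martingale [Serfling (1980), Chapter 5]. In (1), taken at sample size $N$, we may therefore replace Markov's inequality by Doob's maximal inequality. This gives

$$\Pr\Big(\max_{N\le n<2N}E_nh>\sigma_N\delta_N\Big)\le\exp\left(-\lfloor N/m\rfloor\delta_N^2/4\right)=j^{-2}.$$

These bounds are summable in $j$, so the conclusion of Lemma 5.2 holds for those kernels with the new $\delta_n$. Steps 1–3 again give $R_n=O(\eta_n)$. The claim follows from (3), since $\delta_n^2$ is now of order $\log\log n/n$. □
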